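\documentclass[aps,prr,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Reconstruction limit of the maximum entropy method with a recycled default model:\\
power-law, exponential, and doubly exponential phases}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how far the failure of the maximum entropy method (MEM) under a wrong default model can be repaired by using each reconstruction as the default model for the next batch of data.
The signal has $N$ independent binary elements of density $0<\rho<1$, each batch consists of $\alpha N$ fresh noiseless Gaussian measurements with $\alpha<1/2$, and the initial default model is bounded away from zero.
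Taking $N\to\infty$ first, we prove that the mean squared error after $k$ batches has at least three phases.
It is of order $k^{-2}$ for $\alpha<\rho/2$, and it decays at least exponentially for $\alpha>\rho/2$.
In an explicit interval above $\rho/2$ the decay is no faster than exponential, whereas in an explicit interval below $1/2$ it is doubly exponential.
The order of convergence diverges as $(1-2\alpha)^{-1/2}$, with a prefactor that we determine exactly.
Recycling with the $L_1$ or $L_2$ distance in place of the entropy gains at most a constant factor per batch after the first.
The boundary between the exponential and doubly exponential phases is bracketed but not located.
\end{abstract}

\maketitle

\section{Introduction}

The maximum entropy method (MEM) selects, among all signals consistent with the observations, the one closest in relative entropy to a prior guess called the default model.
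Entropy maximization is a standard tool in spectral estimation~\cite{Burg}, astronomical imaging~\cite{Gull}, and the analytic continuation of quantum Monte Carlo data~\cite{Silver}.

Its main competitor is $L_1$-norm regularization, whose typical reconstruction limit is known for sparse signals~\cite{KWT} and for binary signals~\cite{Stojnic,Keiper,Doi}.
Hitomi and Ohzeki~\cite{HO} carried out the corresponding replica analysis of MEM for binary signals.
They found that even a small discrepancy in the default model produces a failure phase, and that MEM can then be less accurate than $L_1$-norm regularization.
The relevant compression ratios are $\alpha<1/2$.
For $\alpha>1/2$, the constraint $0\le x_i\le1$ and the data already determine a binary signal with high probability~\cite{Wendel,DT,MR}.

That analysis concerns a single reconstruction.
A familiar remedy for a poor default model is to replace it by an earlier MEM output; see, for example, Ref.~\cite{Gunnarsson}.
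When each reconstruction uses new data, this is the method of successive entropy projections~\cite{Bregman,Csiszar}.
Kostic and Salzo~\cite{KS} proved exponential convergence of its randomized version under the assumption that the solution set meets the interior of the domain of the entropy.
A binary signal lies on the boundary.
For entropic gradient methods, which do not project exactly, power-law and exponential rates have been obtained~\cite{Azizian,MP}.
Streaming reconstruction has also been analyzed by statistical mechanics for Bayesian algorithms that know the distribution of the signal~\cite{Rossi,Manoel}.
There the past is summarized by a few scalar order parameters, while recycled MEM carries an entire non-Gaussian distribution from one batch to the next.

In this paper, we prove lower and upper bounds on the error of recycled MEM.
We keep the binary signals, the entropy, and the noiseless Gaussian measurements of Ref.~\cite{HO}, assume that the initial default model is bounded away from zero, and take the large-system limit before the number $k$ of batches grows.
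The error then tends to zero for every $\alpha>0$, but its decay has a transition at $\alpha=\rho/2$, where $\rho$ is the density of the signal.
Below this point the error is of order $k^{-2}$, however good the initial default model is.
Just above it the decay is exponential.
For larger $\alpha<1/2$ we find a third phase, in which the number of correct digits grows geometrically although the batch size is fixed.
To our knowledge, this superlinear convergence of random entropy projections has not been reported.

We also show that recycling with the $L_1$ or $L_2$ distance gains at most a constant factor per batch after the first.
In the third phase MEM therefore overtakes both, unless they succeed on the first batch.

Section~\ref{sec:method} defines the model and reduces it to a single-site recursion.
Section~\ref{sec:phase} establishes the three phases, Sec.~\ref{sec:L1} treats the $L_1$ and $L_2$ distances, and Sec.~\ref{sec:con} states what remains open.
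The longer derivations are in the Appendices.

\section{Method}\label{sec:method}

\subsection{Problem settings}

The original signal $\bm x^0\in\{0,1\}^N$ has independent elements with $\Prob(x_i^0=1)=\rho$, where $0<\rho<1$.
In round $k=1,2,\dots$ we observe $\bm y_k=A_k\bm x^0$.
The matrices $A_k\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,1/N)$ elements and are independent of each other, of the signal, and of the initial default model.
Throughout, $M/N\to\alpha$ with $0<\alpha<1/2$.
As in Ref.~\cite{HO}, the entropy relative to a default model $\bm w$ is given by
\begin{equation}
-S(\bm x;\bm w)=\sum_{i=1}^N d(x_i;w_i),\qquad d(x;w)=x\log\frac xw-x+w .
\end{equation}
On $[0,1]$ we have $\partial_x^2d\ge1$, and hence $d(x;w)\ge(x-w)^2/2$.

\subsection{Recycled default model}

The output of each round is the default model of the next:
\begin{equation}
\bm w^{(k)}=\argmin_{\bm x\in[0,1]^N}\left\{-S(\bm x;\bm w^{(k-1)})\ :\ A_k\bm x=\bm y_k\right\}.
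\label{eq:recycle}
\end{equation}
Earlier batches are discarded.
We assume that the pairs $(x_i^0,w_i^{(0)})$ are independent copies of a pair $(X,W_0)$ such that
\begin{equation}
\delta\le W_0\le1\quad\text{for some }\delta>0 .
\label{eq:floor}
\end{equation}
The dependence of $W_0$ on $X$ is arbitrary.
This covers flat default models, the deviation model of Ref.~\cite{HO} with a positive deviation, and the flipping model of Ref.~\cite{HO} with its zeros replaced by $\delta$.
Positivity is necessary, because an element whose default value is zero stays zero forever.

We measure the accuracy by the mean squared error
\begin{equation}
\MSE_k=\lim_{N\to\infty}\frac1N|\bm w^{(k)}-\bm x^0|^2 ,
\end{equation}
where the limit is in probability and $|\cdot|$ is the Euclidean norm.
The symbols $c$ and $C$ denote positive constants that may depend on $\alpha$ and on the law of $(X,W_0)$, but not on $k$.
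We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $G$ for a standard normal variable, and $u_+=\max(u,0)$.

\subsection{Single-site equations}

Let $G_1,G_2,\dots$ be independent standard normal variables, independent of $(X,W_0)$.

\begin{proposition}\label{prop:se}
There are positive numbers $\tau_k$ and $\sigma_k$ such that the variables
\begin{equation}
W_k=\argmin_{0\le x\le1}\left\{d(x;W_{k-1})+\frac{\sigma_k}{2\tau_k}(x-X-\tau_kG_k)^2\right\},\qquad
V_k=\frac{W_k-X}{\tau_k}
\label{eq:site}
\end{equation}
satisfy
\begin{equation}
\E V_k^2=\E G_kV_k=\alpha,\qquad \sigma_k\le C(1+\E|\log W_{k-1}|).
\label{eq:saddle}
\end{equation}
For each $k$, the empirical distribution of $(x_i^0,w_i^{(k)})$ converges weakly, in probability, to the law of $(X,W_k)$.
In particular, $\MSE_k=\alpha\tau_k^2>0$.
\end{proposition}

The proof, in Appendix~\ref{app:se}, uses the standard Gaussian comparison method~\cite{Gordon,TOH}.
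For one round, these equations correspond to the saddle-point equations of Ref.~\cite{HO} with $\tilde Q=\sigma_k/\tau_k$ and $\tilde\chi=\sigma_k^2$, where sites pinned at $x=1$ do not contribute to $\chi$.
We call $\sigma_k$ the field strength.

We record several consequences of Eq.~\eqref{eq:site}.
Put $U_k=\log W_k$ and $\lambda_k=\tau_k/\sigma_k$.
The optimality condition is
\begin{equation}
U_k=U_{k-1}+\sigma_k(G_k-V_k)-\Lambda_k ,
\label{eq:walk}
\end{equation}
where $\Lambda_k\ge0$ vanishes unless $W_k=1$.
Since $U_k\ge U_{k-1}$ when $W_k=1$,
\begin{equation}
\Lambda_k\le\sigma_k(G_k-V_k)_+,\qquad |U_k-U_{k-1}|\le\sigma_k|G_k-V_k| .
\label{eq:cap}
\end{equation}
Given $X$, both $\sigma_kV_k$ and $U_k$ are nondecreasing $1$-Lipschitz functions of $U_{k-1}+\sigma_kG_k$.
Their respective derivatives are
\begin{equation}
\kappa_k=\frac{W_k}{W_k+\lambda_k}\bm1_{\{W_k<1\}},\qquad
\nu_k=(1-\kappa_k)\bm1_{\{W_k<1\}} .
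\label{eq:kappa}
\end{equation}

Let $\E_0$ and $\E_1$ denote expectations conditional on $X=0$ and $X=1$, and define
\begin{equation}
p_k=\E_0G_kV_k=\E_0\kappa_k,\quad q_k=\E_0V_k^2,\qquad
p_k'=\E_1G_kV_k=\E_1\kappa_k,\quad q_k'=\E_1V_k^2 .
\end{equation}
The expressions with $\kappa_k$ follow by Gaussian integration by parts.
Equation~\eqref{eq:saddle} becomes
\begin{equation}
(1-\rho)p_k+\rho p_k'=(1-\rho)q_k+\rho q_k'=\alpha .
\label{eq:budget}
\end{equation}

On the sites with $X=1$ we write $\xi_k=-U_k\ge0$.
There $W_k<1$ holds exactly when $\sigma_kG_k<\xi_{k-1}$.
If $\xi_k>1$, then $V_k\le-1/(2\tau_k)$, so Eq.~\eqref{eq:walk} gives
\begin{equation}
\xi_k\le\max\left\{1,\ \xi_{k-1}-\sigma_kG_k-\frac{\sigma_k}{2\tau_k}\right\}.
\label{eq:ones}
\end{equation}
We also use the elementary bound
\begin{equation}
d(1;W_k)=\xi_k-1+e^{-\xi_k}\le C(1-W_k)^2+(\xi_k-1)_+ .
\label{eq:d1}
\end{equation}

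The first lemma is the single-site form of the Pythagorean inequality~\cite{Bregman,Csiszar}.

\begin{lemma}\label{lem:R}
The sequence $R_k=\E\,d(X;W_k)$ is nonincreasing, $\MSE_k\le2R_k$, and $\sum_k\tau_k^2<\infty$.
\end{lemma}

\begin{proof}
The definition of $d$ and Eq.~\eqref{eq:walk} give
\begin{align}
d(X;W_{k-1})-d(X;W_k)&=d(W_k;W_{k-1})+(X-W_k)(U_k-U_{k-1})\nonumber\\
&=d(W_k;W_{k-1})+\tau_k\sigma_kV_k(V_k-G_k)+\tau_kV_k\Lambda_k .
\label{eq:three}
\end{align}
The middle term has mean zero, and the last is nonnegative.
Since $G_k$ is independent of $W_{k-1}$,
\[
R_{k-1}-R_k\ge\tfrac12\E(W_k-W_{k-1})^2\ge\tfrac12\left[\E G_k(W_k-W_{k-1})\right]^2=\tfrac12\alpha^2\tau_k^2 .
\]
The claims follow from $R_0<\infty$ and $d(x;w)\ge(x-w)^2/2$.
\end{proof}

\section{Phase diagram}\label{sec:phase}

The phases are described by the effective compression ratio
\begin{equation}
a=\frac{\alpha-\rho/2}{1-\rho}<\frac12 .
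\end{equation}
As we show below, the nonzero elements absorb half a measurement each when $\alpha>\rho/2$, and $a$ is what remains per zero element.

\begin{theorem}\label{thm:main}
Let $0<\rho<1$ and $0<\alpha<1/2$, and let the initial default model satisfy Eq.~\eqref{eq:floor}.
For all sufficiently large $k$ the following hold.
\begin{enumerate}
\item[(i)] If $\alpha<\rho/2$, then $ck^{-2}\le\MSE_k\le Ck^{-2}$.
\item[(ii)] If $\alpha>\rho/2$, then $\exp(-C^k)\le\MSE_k\le e^{-ck}$.
\item[(iii)] If $0<a\le0.06$, then $\MSE_k\ge e^{-Ck}$.
\item[(iv)] If $a\ge0.44$, then $\MSE_k\le\exp(-1.02^k)$.
\end{enumerate}
Moreover, as $a\uparrow1/2$, the lower and upper limits of $[\log(1/\MSE_k)]^{1/k}$ for $k\to\infty$ are both
\begin{equation}
\sqrt{\frac{(\pi-1)(1-\rho)}{2\pi(1-2\alpha)}}+O(1),
\label{eq:order}
\end{equation}
where the $O(1)$ term is bounded by an absolute constant.
\end{theorem}

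None of the ranges depends on the initial default model.
Equation~\eqref{eq:order} is the order of convergence, that is, the typical factor by which one batch multiplies the number of correct digits.

\subsection{Power-law phase}

We prove (i). Let $\alpha<\rho/2$.

\emph{Step 1: $\lambda_k$ is of order one.}
Since $\alpha=\E\kappa_k\le1/(1+\lambda_k)$, we have $\lambda_k\le1/\alpha$.
On $X=1$, the event $G_k<0$ implies $W_k<1$, and $W_k\to1$ in probability by Lemma~\ref{lem:R}.
Therefore
\[
\alpha\ge\rho p_k'\ge\frac{\rho/2-o(1)}{1+\lambda_k},
\]
which gives $\lambda_k\ge c$.
Thus $\sigma_k$ is comparable to $\tau_k$, and $\sum_k\sigma_k^2<\infty$.

\emph{Step 2: the zero elements.}
Let $T_k=\sum_{j\le k}\sigma_jG_j$ and $T=\sup_k|T_k|$.
By L\'evy's maximal inequality, $T$ has all exponential moments.
On $X=0$, Eq.~\eqref{eq:walk} shows that $Y_k=e^{T_k}/W_k$ satisfies
\[
Y_k-Y_{k-1}=e^{T_k}\,\frac{1-\exp(-W_k/\lambda_k-\Lambda_k)}{W_k}.
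\]
The fraction is at least $1-e^{-\alpha}$.
It is at most $1/\lambda_k$ if $W_k<1$, and at most $1$ if $W_k=1$.
Summing and using $Y_0\le1/\delta$, we obtain $ce^{-2T}\le kW_k\le Ce^{2T}$.
Hence
\begin{equation}
ck^{-2}\le\E_0W_k^2\le Ck^{-2}.
\label{eq:zeros}
\end{equation}
This proves the lower bound in (i).

\emph{Step 3: the nonzero elements.}
Since $p_k\le\E_0W_k/\lambda_k\to0$, we have $p_k'\to\alpha/\rho$.
Put $R_k'=\E_1d(1;W_k)$.
We average Eq.~\eqref{eq:three} under $\E_1$ and use $\rho(q_k'-p_k')=(1-\rho)(p_k-q_k)\ge-(1-\rho)q_k$.
Because $\tau_k\sigma_kq_k=\E_0W_k^2/\lambda_k$, for large $k$ this gives
\begin{equation}
R_{k-1}'-R_k'\ge\tfrac12(\tau_kp_k')^2-C\,\E_0W_k^2\ge c\tau_k^2-Ck^{-2}.
\label{eq:Rprime}
\end{equation}

To control the rare sites with small $W_k$, let $\zeta_k=\E_1(e^{\xi_k}-e)_+$ and $H_k=\exp(-\sigma_kG_k-\alpha/2)$.
Equation~\eqref{eq:ones} implies
\[
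(e^{\xi_k}-e)_+\le H_k(e^{\xi_{k-1}}-e)_++e(H_k-1)_+ .
\]
We have $\E H_k\to e^{-\alpha/2}$ and $\E(H_k-1)_+\le C\sigma_k^2$.
Thus every $\zeta_k$ is finite, and $\zeta_k\le e^{-\alpha/4}\zeta_{k-1}+C\tau_k^2$ for large $k$.

Let $\mathcal R_k=R_k'+\epsilon\zeta_k$ with a small fixed $\epsilon>0$.
Combining the last inequality with Eq.~\eqref{eq:Rprime} yields
$\mathcal R_{k-1}-\mathcal R_k\ge c(\tau_k^2+\zeta_k)-Ck^{-2}$.
By Eq.~\eqref{eq:d1}, $\mathcal R_k\le C(\tau_k^2+\zeta_k)$.
Consequently $(1+c)\mathcal R_k\le\mathcal R_{k-1}+Ck^{-2}$ for large $k$, and so $\mathcal R_k=O(k^{-2})$.
Since $\E_1(1-W_k)^2\le2R_k'$, this and Eq.~\eqref{eq:zeros} prove (i).

\subsection{Error and field strength for $\alpha>\rho/2$}

From now on $a>0$. Define
\begin{equation}
s_k=\sum_{j=1}^k\sigma_j,\qquad v_k=\Bigl(\sum_{j=1}^k\sigma_j^2\Bigr)^{1/2},\qquad
m_k=\E_0V_k,\qquad b_k=(\E_1\xi_k^2)^{1/2}.
\end{equation}
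The upper constraint is rarely active on the zero elements.
Indeed, $W_k=1$ means $V_k=1/\tau_k$ there, so Eq.~\eqref{eq:cap} and the inequality $(u-K)_+\le u^2/K$ for $K>0$ give
\begin{equation}
\Prob_0(W_k=1)\le C\tau_k^2,\qquad (\E_0\Lambda_k^2)^{1/2}\le C\sigma_k\tau_k .
\label{eq:rare}
\end{equation}
By Eq.~\eqref{eq:kappa}, $U_k$ is $1$-Lipschitz in the bounded variable $U_0$ and $v_k$-Lipschitz in $(G_1,\dots,G_k)$.
Gaussian concentration therefore gives, with an absolute constant $C_0$,
\begin{equation}
\left(\E_0|U_k-\E_0U_k|^3\right)^{1/3}\le C+C_0v_k .
\label{eq:conc}
\end{equation}

\begin{lemma}\label{lem:basic}
We have
\begin{gather}
2p_k-q_k\ge a,\qquad p_k\to a,\qquad q_k\le a+o(1),\label{eq:pq}\\
\sigma_k\ge c,\qquad m_k\ge c,\qquad s_{k+1}\le Cs_k,\label{eq:apriori}\\
-(a+o(1))s_k-k-C\le\E_0U_k\le-cs_k .\label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
On $X=1$ we have $V_k\le0$, so $2G_kV_k-V_k^2\le(-G_k)_+^2$ and $2p_k'-q_k'\le1/2$.
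Equation~\eqref{eq:budget} then gives $2p_k-q_k\ge a$ and $q_k\le C$.
On $X=0$ we have $\kappa_k\le\sigma_kV_k$.
Hence $a/2\le p_k\le\sigma_k\sqrt{q_k}$, which shows that $\sigma_k\ge c$ and $\lambda_k\to0$.

On $X=1$, both $1-W_k$ and $\xi_{k-1}/\sigma_k$ tend to zero in probability.
By Eq.~\eqref{eq:kappa}, so does $\kappa_k-\bm1_{\{G_k<0\}}$.
Thus $p_k'\to1/2$ and $p_k\to a$, and Eq.~\eqref{eq:pq} follows.

The bound $m_k\ge c$ follows from $p_k\le Km_k+(q_k\E[G^2\bm1_{\{G>K\}}])^{1/2}$ with a large fixed $K$.
Since $\E(G_k-V_k)^2=1-\alpha$, Eq.~\eqref{eq:cap} gives $\E|U_k|\le C+s_k$.
Equation~\eqref{eq:saddle} then yields $s_{k+1}\le Cs_k$.

Finally, $\E_0U_{k-1}-\E_0U_k=\sigma_km_k+\E_0\Lambda_k\ge c\sigma_k$.
On $\{X=0,\,W_k<1\}$ we have the identity $\sigma_kV_k=\sigma_kV_k\kappa_k+\kappa_k$.
With $\kappa_k^2\le\kappa_k\le1$ and Eq.~\eqref{eq:rare}, it gives
\[
\sigma_km_k+\E_0\Lambda_k\le\sigma_k\sqrt{q_kp_k}+1+C\sigma_k\tau_k\le(a+o(1))\sigma_k+1 .
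\]
Summing over the rounds proves Eq.~\eqref{eq:mean}, because $s_k\to\infty$.
\end{proof}

On the zero elements, Eq.~\eqref{eq:walk} describes a random walk with step size $\sigma_k$, pushed down by a soft wall near $\log\tau_k$.
To follow the wall, we introduce the weighted level
\begin{equation}
L_k=\frac{\E_0[V_{k+1}U_k]}{m_{k+1}} .
\end{equation}

\begin{lemma}\label{lem:level}
There is $\gamma>0$, depending only on $a$, such that for all $k\ge1$
\begin{gather}
\log\tau_{k+1}\le L_k+C(1+b_k),\label{eq:La}\\
\E_0U_k\le L_k\le\E_0U_k+C(1+v_k),\label{eq:Lb}\\
L_k\le\log\tau_k-\gamma\sigma_k+C .\label{eq:Lc}
\end{gather}
If $a\le0.06$, one can take $\gamma>a$.
\end{lemma}

\begin{proposition}\label{prop:digits}
For all large $k$,
\begin{equation}
cs_k\le\log(1/\MSE_k)\le Cs_k .
\label{eq:digits}
\end{equation}
Moreover, the sequence $b_k$ is bounded.
\end{proposition}

These two statements are proved in Appendices~\ref{app:level} and \ref{app:digits}.
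Equation~\eqref{eq:digits} says that the number of correct digits is comparable to the accumulated field strength.
Since $ck\le s_k\le C^k$ by Eq.~\eqref{eq:apriori}, part (ii) of Theorem~\ref{thm:main} follows.

\subsection{Exponential phase}

Let $0<a\le0.06$.
A strong field lowers the wall by at least about $\gamma\sigma_k$, but it lowers the mean of the walk by at most about $a\sigma_k$.
The wall cannot pass the mean, so strong fields cannot persist.

To make this precise, we use the boundedness of $b_k$.
Equations~\eqref{eq:La} and \eqref{eq:Lc} give $L_k\le L_{k-1}-\gamma\sigma_k+C$ for $k\ge2$.
We sum this inequality and apply Eqs.~\eqref{eq:mean} and \eqref{eq:Lb}:
\begin{equation}
-(a+o(1))s_k-Ck\le\E_0U_k\le L_k\le-\gamma s_k+Ck .
\end{equation}
Since $\gamma>a$, we obtain $s_k=O(k)$.
Equation~\eqref{eq:digits} now proves (iii).

\subsection{Doubly exponential phase}

Round $k$ spreads the logarithm of the default model over a width of order $\sigma_k$.
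When $a$ is close to $1/2$, the next batch leaves little freedom in the shape of the error, and the next field must be strong enough to override this spread.
The following lemma quantifies the feedback.
It holds whether or not $\sigma_k$ is large.

\begin{lemma}\label{lem:growth}
For $0<a<1/2$,
\begin{equation}
\liminf_{k\to\infty}\frac{\sigma_{k+1}}{\sigma_k}\ge r(a):=\sqrt{a(1-a)}\left(\sqrt{\frac{2-2a}{1-2a}}-1\right).
\end{equation}
\end{lemma}

\begin{proof}
We work conditionally on $X=0$, where $V_{k+1}\ge0$.
For any nonnegative $V$ and any standard normal $G$ on the same probability space, $\pm\E GV\le\E(\pm G)_+V$.
The Cauchy--Schwarz inequality then gives
\begin{equation}
(\E GV)^2\le\tfrac12\E V^2 .
\label{eq:half}
\end{equation}
We use this twice. Put $\Delta=a(1/2-a)$.

First, condition on $W_0,G_1,\dots,G_k$, and let $P$ be the conditional mean of $\kappa_{k+1}$.
It is also the conditional mean of $G_{k+1}V_{k+1}$.
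Equation~\eqref{eq:half} gives $\E_0P^2\le q_{k+1}/2$, so by Eq.~\eqref{eq:pq}
\[
\E_0P\to a,\qquad \mathrm{Var}_0P\le\Delta+o(1).
\]

Second, let $\beta=\E_0G_kV_{k+1}$.
We apply Eq.~\eqref{eq:half} to the standard normal variable proportional to $p_{k+1}G_{k+1}+\beta G_k$.
This gives $p_{k+1}^2+\beta^2\le q_{k+1}/2$, and hence $\beta^2\le\Delta+o(1)$.

On the other hand, integration by parts in $G_k$ and Eq.~\eqref{eq:kappa} yield
\[
\beta=\frac{\sigma_k}{\sigma_{k+1}}\E_0[\kappa_{k+1}\nu_k]=\frac{\sigma_k}{\sigma_{k+1}}\E_0[P\nu_k].
\]
Here $0\le\nu_k\le1$, and $\E_0\nu_k\to1-a$ by Eqs.~\eqref{eq:rare} and \eqref{eq:pq}.
Thus $\mathrm{Var}_0\nu_k\le a(1-a)+o(1)$.
Bounding the covariance by the product of the standard deviations, we find
\[
\E_0[P\nu_k]\ge a(1-a)-\sqrt{\Delta\,a(1-a)}-o(1).
\]
The limit of the right-hand side is positive and equals $r(a)\sqrt\Delta$.
Comparison with the upper bound on $\beta$ proves the lemma.
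\end{proof}

The function $r$ is increasing, and $r(0.44)=1.0201\ldots>1.02$.
Since $s_k\ge\sigma_k$, Eq.~\eqref{eq:digits} proves (iv).
The asymptotic formula~\eqref{eq:order} is derived in Appendix~\ref{app:order}, which completes the proof of Theorem~\ref{thm:main}.

\section{Comparison with $L_1$- and $L_2$-norm regularization}\label{sec:L1}

Earlier outputs can also be recycled through a norm:
\begin{equation}
\bm w^{(k)}\in\argmin_{\bm x\in[0,1]^N}\left\{|\bm x-\bm w^{(k-1)}|_\ell\ :\ A_k\bm x=\bm y_k\right\},\qquad \ell=1\text{ or }2 .
\label{eq:norm}
\end{equation}
Ties may be broken by any rule that does not use later batches.
For $\ell=1$ and $\bm w^{(0)}=\bm0$, the first round is the $L_1$-norm regularization considered in Refs.~\cite{Doi,HO}.

\begin{theorem}\label{thm:norm}
For every $0<\alpha<1/2$ there is $c>0$, depending only on $\alpha$, with the following property.
For any $\bm w^{(0)}\in[0,1]^N$ independent of the matrices and any fixed $k\ge1$, the scheme~\eqref{eq:norm} satisfies
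\[
|\bm w^{(k+1)}-\bm x^0|\ge c\,|\bm w^{(k)}-\bm x^0|
\]
with probability tending to one as $N\to\infty$.
\end{theorem}

\begin{proof}
Reflecting the coordinates with $x_i^0=1$, we may assume that $\bm x^0=\bm0$.
Put $\bm e=\bm w^{(k)}\in[0,1]^N\cap\ker A_k$ and $\bar e=|\bm e|/\sqrt N$, and suppose that $\bar e>0$.

For $0<f<1/2$, let $\theta>0$ be the solution of $f\,\E(G+\theta)_+=(1-f)\E(G-\theta)_+$, and set
\[
\omega(f)=f\Phi(\theta)+(1-f)\Phi(-\theta)=f+(1-2f)\Phi(-\theta)>f .
\]
This is the $L_1$ threshold for binary signals of density $f$~\cite{Stojnic,Keiper}.
By continuity we can fix $f<\alpha$ with $\omega(f)>\alpha$.
Let $n=\lceil fN\rceil$.

\emph{Step 1: the error is spread over $n$ sites.}
This is a standard argument of Kashin type~\cite{Kashin}.
For $M\ge n\ge2$, the least singular value of an $M\times n$ standard Gaussian matrix is at most $u$ with probability at most $[eu\sqrt M/(M-n+1)]^{M-n+1}$~\cite{CD}.
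By a union bound, with high probability every $n$-column submatrix of $A_k$ has least singular value at least some $c_0>0$.
Also $\|A_k\|\le2$ with high probability.

If fewer than $n$ elements of $\bm e$ were at least $c_1\bar e$, splitting $\bm e$ into these elements and the rest would give $c_0(1-c_1)\le2c_1$.
This fails for small $c_1$.
Hence there is a set $I$ of $n$ sites, independent of $A_{k+1}$, on which $e_i\ge c_1\bar e$.

\emph{Step 2: the new kernel contains a useful direction.}
We claim that, for some constants $c_2\le1\le K$, with high probability $\ker A_{k+1}$ meets the convex set
\[
\mathcal K=\Bigl\{\bm u\in[0,K]^N:\ \sum_{i\in I}u_i-\sum_{i\notin I}u_i\ge c_2N\Bigr\}.
\]
We use the comparison inequality~\eqref{eq:cgmt2} and the notation of Appendix~\ref{app:se}.
Take $u_i=(g_i+\theta)_+$ on $I$ and $u_i=(g_i-\theta)_+$ elsewhere.
The signed sum above is then $o(N)$, and both $\bm g\cdot\bm u/N$ and $|\bm u|^2/N$ tend to $\omega(f)$.
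Thus $\Gamma_N(\bm u)/N\to\sqrt{\alpha\omega(f)}-\omega(f)<0$.
Increasing $\theta$ slightly and truncating at a large $K$ makes the signed sum at least $c_2N$ and keeps $\Gamma_N$ negative.
This proves the claim.

\emph{Step 3: a competitor.}
Take $\bm u\in\mathcal K\cap\ker A_{k+1}$ and $t=c_1c_2\bar e/K^2$.
The vector $t\bm u$ is feasible in round $k+1$, and $tu_i\le e_i$ on $I$.
Since $\bm e\cdot\bm u\ge c_1c_2\bar eN$ and $|\bm u|^2\le K^2N$,
\[
|\bm e-t\bm u|_1\le|\bm e|_1-tc_2N,\qquad
|\bm e-t\bm u|^2\le\left[1-(c_1c_2/K)^2\right]|\bm e|^2 .
\]
Optimality and the triangle inequality give $|\bm w^{(k+1)}|_\ell\ge|\bm e|_\ell-|\bm e-t\bm u|_\ell$.
For either value of $\ell$, this implies $|\bm w^{(k+1)}|\ge c|\bm e|$.
\end{proof}

If the first round of the scheme~\eqref{eq:norm} leaves an MSE bounded away from zero, its MSE after $k$ rounds is therefore at least $e^{-Ck}$.
For $a\ge0.44$, recycled MEM reaches an error $\epsilon$ in $\Theta(\log\log(1/\epsilon))$ rounds, whereas these schemes then need $\Omega(\log(1/\epsilon))$ rounds.

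\section{Conclusion}\label{sec:con}

We have bounded from both sides the improvement that recycling brings to MEM for binary signals and noiseless Gaussian measurements.
Any initial default model bounded away from zero is eventually corrected.
The number of batches needed to reach an error $\epsilon$ is of order $\epsilon^{-1/2}$ for $\alpha<\rho/2$, of order $\log(1/\epsilon)$ for $0<a\le0.06$, and of order $\log\log(1/\epsilon)$ for $0.44\le a<1/2$.

These are limits of the procedure~\eqref{eq:recycle}, which stores only its last output, with $N\to\infty$ taken first.
They are not information-theoretic limits: storing all batches gives exact recovery once $k\alpha>1/2$.

We have not determined the rate at $\alpha=\rho/2$, nor which behavior occurs for $0.06<a<0.44$.
The constants $0.06$ and $0.44$ come from our estimates.
As a heuristic guide, one may replace the soft wall in Eq.~\eqref{eq:walk} by a hard one, which gives a reflected Gaussian random walk.
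The known series for this walk~\cite{CP} indicate that a stationary state with $p_k=q_k=a$ occurs at $a\approx0.243$.
We have not proved that this is a transition point, and the behavior in part of the intermediate range may depend on the initial default model.

\appendix

\section{Derivation of the single-site equations}\label{app:se}

We prove Proposition~\ref{prop:se} by induction on $k$.
Write $W=W_{k-1}$ and $G=G_k$.
Assume that $\log W\in L^2$, which is preserved from round to round by Eq.~\eqref{eq:cap}.
In this appendix $\|\cdot\|$ is the unconditional $L^2$ norm.

\emph{Existence of $\tau_k$ and $\sigma_k$.}
On the weakly compact convex set of $[0,1]$-valued functions $Y$ of $(X,W,G)$, consider the continuous convex functionals
\[
F(Y)=\E\,d(Y;W),\qquad \Gamma(Y)=\sqrt\alpha\,\|Y-X\|-\E\,G(Y-X).
\]
Let $Y^\circ=\min(G_+/K,1)$ on $X=0$ and $Y^\circ=1-\min((-G)_+/K,1)$ on $X=1$.
As $K\to\infty$, $K\Gamma(Y^\circ)\to\sqrt{\alpha/2}-1/2<0$.
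Fix $K$, depending only on $\alpha$, such that $\Gamma(Y^\circ)=-c_0<0$.

By Slater's condition, a minimizer $Y$ of $F$ on $\{\Gamma\le0\}$ also minimizes $F+\sigma\Gamma$ for some $\sigma\ge0$ with $\sigma\Gamma(Y)=0$.
If $\sigma=0$, then $Y=W$, which is infeasible because $\Gamma(W)=\sqrt\alpha\|W-X\|>0$.
Hence $\sigma>0$ and $\Gamma(Y)=0$.
Also $Y\ne X$, because the derivative of $F$ at $X$ in the feasible direction $Y^\circ-X$ is $-\infty$.

Put $\tau=\|Y-X\|/\sqrt\alpha$.
At $Y$, the functional $\Gamma$ has the same gradient as $Y'\mapsto\|Y'-X-\tau G\|^2/(2\tau)$.
By convexity, $Y$ is therefore the pointwise minimizer in Eq.~\eqref{eq:site}.
The equalities in Eq.~\eqref{eq:saddle} follow from the definition of $\tau$ and from $\Gamma(Y)=0$.
The bound on $\sigma$ follows from $0\le F(Y)\le F(Y^\circ)-\sigma c_0$ and $d(x;w)\le1+|\log w|$.

\emph{Gaussian comparison.}
Let $\bm g\in\mathbb R^N$ and $\bm h\in\mathbb R^M$ be independent standard Gaussian vectors, and put $\Gamma_N(\bm u)=|\bm h||\bm u|-\bm g\cdot\bm u$.
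For an $M\times N$ matrix $A$ with independent $\mathcal N(0,1/N)$ elements and a deterministic compact set $\mathcal K$,
\begin{align}
\Prob(\mathcal K\cap\ker A\ne\emptyset)&\le2\,\Prob\bigl(\min_{\mathcal K}\Gamma_N\le0\bigr),\label{eq:cgmt1}\\
\Prob(\mathcal K\cap\ker A=\emptyset)&\le2\,\Prob\bigl(\min_{\mathcal K}\Gamma_N>0\bigr)\quad\text{if $\mathcal K$ is convex}.\label{eq:cgmt2}
\end{align}
These are the Gaussian min-max theorem and its convex converse~\cite{Gordon,TOH}, applied to $\min_{\bm u\in\mathcal K}\max_{|\bm z|\le1}\bm z\cdot A\bm u$ with the threshold decreasing to zero.

\emph{Convergence.}
By Wendel's theorem~\cite{Wendel}, $\ker A$ misses a given open orthant with probability $2^{1-N}\sum_{j<M}\binom{N-1}{j}$, which tends to zero for $\alpha<1/2$.
With high probability the feasible set of each round thus contains an interior point of the cube.
Every element of the output is then positive, since $d$ has slope $-\infty$ at $x=0$.

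We condition on $\bm x^0$ and $\bm w=\bm w^{(k-1)}$.
By passing to subsequences, we may treat them as deterministic, with all $w_i>0$ and with empirical distribution converging to the law of $(X,W)$.
Write $F_N(\bm x)=-S(\bm x;\bm w)$ and $\Gamma_N[\bm x]=\Gamma_N(\bm x-\bm x^0)$.
In the rest of this appendix $k$ is fixed, and limits are in probability.

Let $x_i^*$ be the minimizer in Eq.~\eqref{eq:site} with $(x_i^0,w_i,g_i)$ in place of $(X,W,G)$.
Comparison with $x=w_i$ gives $d(x_i^*;w_i)\le\sigma(1+\tau|g_i|)^2/(2\tau)$, uniformly in $w_i$.
The law of large numbers therefore applies.
The empirical distribution of $(x_i^0,x_i^*)$ converges to the law of $(X,W_k)$, and
\[
F_N(\bm x^*)/N\to F_*:=F(Y),\qquad \Gamma_N[\bm x^*]/N\to0,\qquad |\bm h|/|\bm x^*-\bm x^0|\to1/\tau .
\]
At $\bm x^*$, the gradients of $\Gamma_N[\bm x]$ and of $|\bm x-\bm x^0-\tau\bm g|^2/(2\tau)$ thus differ by $o(\sqrt N)$ in norm.
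The optimality of $\bm x^*$ and the strong convexity of $F_N$ give, uniformly on the cube,
\begin{equation}
F_N(\bm x)+\sigma\Gamma_N[\bm x]\ge NF_*+\tfrac12|\bm x-\bm x^*|^2-o(N).
\label{eq:strong}
\end{equation}

Next let $x_i^\circ$ be the value of $Y^\circ$ at $(x_i^0,g_i)$ if $w_i\ge\delta'$, and let $x_i^\circ=x_i^*$ otherwise.
For small fixed $\delta'>0$ the second case concerns a small fraction of the sites.
Then, with high probability, $\Gamma_N[\bm x^\circ]\le-c_0N/2$ and $F_N(\bm x^\circ)=O(N)$.
Given $\epsilon>0$, the point $(1-t)\bm x^*+t\bm x^\circ$ with small fixed $t>0$ has $\Gamma_N\le0$ and lies in the convex set
\[
\mathcal K_\epsilon=\{\bm x\in[0,1]^N:\ F_N(\bm x)\le N(F_*+\epsilon^2/4)\}.
\]
By Eq.~\eqref{eq:cgmt2}, this set contains a feasible point, and hence $\bm w^{(k)}$, with high probability.

Finally, let $\psi(x^0,x)$ be $1$-Lipschitz in $x$.
Let $\mathcal K'\subset\mathcal K_\epsilon$ be the compact subset on which $|N^{-1}\sum_i\psi(x_i^0,x_i)-\E\psi(X,W_k)|\ge\epsilon$.
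On $\mathcal K'$ we have $|\bm x-\bm x^*|^2\ge N\epsilon^2-o(N)$, so Eq.~\eqref{eq:strong} gives $\sigma\Gamma_N[\bm x]\ge N\epsilon^2/4-o(N)>0$.
By Eq.~\eqref{eq:cgmt1}, with high probability $\mathcal K'$ contains no feasible point.
Thus $\bm w^{(k)}\notin\mathcal K'$, which proves the convergence.

\section{Derivation of Eqs.~\eqref{eq:La}--\eqref{eq:Lc}}\label{app:level}

In this and the following appendices, $\|\cdot\|$ is the $L^2$ norm under $\E_0$.

\emph{Equation~\eqref{eq:La}.}
On $X=1$ we have $V_{k+1}\Lambda_{k+1}=0$, so Eq.~\eqref{eq:walk} gives
\[
\sigma_{k+1}V_{k+1}(V_{k+1}-G_{k+1})=|V_{k+1}|(\xi_k-\xi_{k+1})\le|V_{k+1}|\xi_k .
\]
Using Eq.~\eqref{eq:budget}, we obtain
\begin{equation}
\sigma_{k+1}(p_{k+1}-q_{k+1})=\frac{\rho}{1-\rho}\,\sigma_{k+1}(q_{k+1}'-p_{k+1}')\le Cb_k .
\label{eq:defect}
\end{equation}
On $X=0$ we have $U_{k+1}=\log\tau_{k+1}+\log V_{k+1}$.
Multiplying Eq.~\eqref{eq:walk} by $V_{k+1}$ and averaging gives
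\[
m_{k+1}(\log\tau_{k+1}-L_k)+\E_0[V_{k+1}\log V_{k+1}]\le\sigma_{k+1}(p_{k+1}-q_{k+1}).
\]
Since $u\log u\ge-1$ and $m_{k+1}\ge c$, Eq.~\eqref{eq:La} follows.

\emph{Equation~\eqref{eq:Lb}.}
We have $L_k-\E_0U_k=\mathrm{Cov}_0(V_{k+1},U_k)/m_{k+1}$.
The covariance is nonnegative because $\E_0[V_{k+1}\,|\,U_k]$ is nondecreasing in $U_k$.
It is at most $C(1+v_k)$ by Eq.~\eqref{eq:conc}.

\emph{Equation~\eqref{eq:Lc}.}
Put $J(u)=\E(G+u)_+^2$, $z=\Phi^{-1}(a)<0$, and $D=(G-z)_+$, so that $\Prob(D\le u)=\Phi(z+u)$ for $u\ge0$.
We first show that Eq.~\eqref{eq:Lc} holds for any $\gamma>0$ such that
\begin{equation}
\E J\bigl(t(\gamma-D)\bigr)<a\quad\text{for some }t>0 .
\label{eq:test}
\end{equation}
Note that $L_k-\log\tau_k=\E_0[V_{k+1}\log V_k]/m_{k+1}\le C$, since $\log V_k\le V_k$.
If Eq.~\eqref{eq:Lc} failed for every $C$, there would therefore be a subsequence along which $\sigma_k\to\infty$ and $L_k\ge\log\tau_k-\gamma\sigma_k$.
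We work along this subsequence.

Let $D_k=(-\log V_k)_+/\sigma_k$. Then $(U_k-L_k)/\sigma_k\le\gamma-D_k+V_k/\sigma_k$.
By the definition of $L_k$,
\[
p_{k+1}=\E_0\Bigl[V_{k+1}\Bigl(G_{k+1}+t\,\frac{U_k-L_k}{\sigma_k}\Bigr)\Bigr]
\le\sqrt{q_{k+1}}\,\Bigl(\bigl\|(G_{k+1}+t(\gamma-D_k))_+\bigr\|+o(1)\Bigr).
\]
Since $p_{k+1}^2/q_{k+1}\ge2p_{k+1}-q_{k+1}\ge a$, we obtain
\begin{equation}
\liminf\E_0J\bigl(t(\gamma-D_k)\bigr)\ge a .
\label{eq:contra}
\end{equation}

To bound the law of $D_k$, define
\begin{equation}
B_k=\frac{U_{k-1}-\log\tau_k}{\sigma_k},\qquad
Z_k=G_k+B_k=V_k+\frac{\log V_k+\Lambda_k}{\sigma_k}.
\label{eq:Z}
\end{equation}
Fix $0<\epsilon<1$.
On $\{Z_k>\epsilon,\ W_k<1\}$ we have $V_k\ge\epsilon$, and hence $\kappa_k\ge\sigma_k\epsilon/(1+\sigma_k\epsilon)\to1$.
By Eqs.~\eqref{eq:rare} and \eqref{eq:pq}, $\limsup\Prob_0(Z_k>\epsilon)\le a$.

For $u\ge0$, the event $D_k\le u$ implies $Z_k>-u$.
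The function $\Psi(y)=\Phi(\Phi^{-1}(y)+u+\epsilon)$ is increasing and concave, and $B_k$ is independent of $G_k$.
Jensen's inequality gives
\[
\Prob_0(D_k\le u)\le\E_0\Phi(B_k+u)=\E_0\Psi\bigl(\Phi(B_k-\epsilon)\bigr)\le\Psi\bigl(\Prob_0(Z_k>\epsilon)\bigr).
\]
Taking the upper limit in $k$ and then letting $\epsilon\downarrow0$, we find $\limsup\Prob_0(D_k\le u)\le\Prob(D\le u)$.
Now
\[
\E_0J\bigl(t(\gamma-D_k)\bigr)=\int_0^\infty tJ'\bigl(t(\gamma-u)\bigr)\,\Prob_0(D_k\le u)\,du ,
\]
and the weight is nonnegative and integrable.
By the reverse Fatou lemma, the upper limit is at most $\E J(t(\gamma-D))<a$.
This contradicts Eq.~\eqref{eq:contra}.

\emph{Choice of $\gamma$.}
We have $J(1/5)<0.681$.
If $\gamma=1/(5t)$ and $t\to\infty$, the left-hand side of Eq.~\eqref{eq:test} tends to $aJ(1/5)<a$.
Thus some $\gamma>0$ is admissible for every $a$.

For $a\le0.06$, take $\gamma=a$ and $t=1/(5a)$.
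Since $\phi(z+u)\le\phi(z)e^{|z|u}$,
\[
\frac1a\,\E J\bigl(t(a-D)\bigr)\le J(\tfrac15)+5\phi(z)\int_0^\infty e^{5a|z|x}J(\tfrac15-x)\,dx .
\]
Both $\phi(z)$ and $a|z|$ increase with $a$ in this range; the derivative of the latter is $|z|-a/\phi(z)\ge|z|-1/|z|>0$.
At $a=0.06$ we have $1.554<|z|<1.556$.
Hence $\phi(z)<0.12$ and $5a|z|<1/2$ throughout.
Direct integration gives
\[
\int_0^\infty e^{x/2}J(\tfrac15-x)\,dx
=16\left[e^{9/40}\Phi(\tfrac7{10})-\Phi(\tfrac15)-\tfrac12\E(G+\tfrac15)_+-\tfrac18J(\tfrac15)\right]<0.505 .
\]
To five decimals, the four terms in the bracket are $0.94931$, $0.57926$, $0.25345$, and $0.08508$.
Since $0.681+0.6\times0.505<1$, Eq.~\eqref{eq:test} holds at $\gamma=a$.
By continuity it holds for some $\gamma>a$.

\section{Derivation of Eq.~\eqref{eq:digits}}\label{app:digits}

Jensen's inequality gives $\MSE_k\ge(1-\rho)\exp(2\E_0U_k)$.
Together with Eq.~\eqref{eq:mean} and $s_k\ge ck$, this proves the upper bound in Eq.~\eqref{eq:digits}.

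For the lower bound, Eq.~\eqref{eq:ones} implies
$(\xi_j-1)_+\le(\xi_{j-1}-1)_++\sigma_j(-G_j-1/(2\tau_j))_+$.
Taking $L^2$ norms under $\E_1$ and using $\tau_j\to0$, we find
\begin{equation}
\max_{j\le k}b_j\le C+C\sum_{j\le k}\sigma_j\tau_j=o(s_k).
\label{eq:bk}
\end{equation}
Fix a small $\epsilon>0$. For large $k$ there are two cases.

\emph{Case 1: $\sigma_j\le\epsilon s_k$ for all $j\le k$.}
Then $v_k\le\sqrt\epsilon\,s_k$.
Equations~\eqref{eq:mean}, \eqref{eq:La}, and \eqref{eq:Lb} give
\[
\log\tau_{k+1}\le-cs_k+C\sqrt\epsilon\,s_k+o(s_k),
\]
with $c$ and $C$ independent of $\epsilon$.
We choose $\epsilon$ so that $C\sqrt\epsilon<c/2$.

\emph{Case 2: $\sigma_j>\epsilon s_k$ for some $j\le k$.}
The sequence $\tau_j$ is bounded, so Eqs.~\eqref{eq:La}, \eqref{eq:Lc}, and \eqref{eq:bk} give $\log\tau_{j+1}\le-\gamma\epsilon s_k/2$.
We use Eq.~\eqref{eq:ones}, the inequality $(u-K)_+\le u^2/K$, and $c\le\sigma_{j+1}\le Cs_k$ to obtain
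\[
\E_1(\xi_{j+1}-1)_+\le\frac{2\tau_{j+1}}{\sigma_{j+1}}\left(b_j^2+\sigma_{j+1}^2\right)\le Cs_k^2\tau_{j+1}.
\]
Also $\E_0d(0;W_{j+1})=\tau_{j+1}m_{j+1}\le C\tau_{j+1}$.
By Eq.~\eqref{eq:d1} and Lemma~\ref{lem:R},
\[
\MSE_{k+1}\le2R_{k+1}\le2R_{j+1}\le Cs_k^2e^{-\gamma\epsilon s_k/2}.
\]

In both cases $\log(1/\MSE_{k+1})\ge cs_k$ for large $k$.
Since $s_{k+1}\le Cs_k$, this proves Eq.~\eqref{eq:digits}.

It follows that $\sigma_j\tau_j\le Cs_je^{-cs_j}$, which is summable because $s_j\ge cj$.
The first inequality in Eq.~\eqref{eq:bk} then shows that $b_k$ is bounded.

\section{Derivation of Eq.~\eqref{eq:order}}\label{app:order}

Put $\epsilon^2=1-2a=(1-2\alpha)/(1-\rho)$, and let $\epsilon$ be smaller than a suitable absolute constant.
In this appendix the constants in $O(\cdot)$ are absolute, and each estimate holds for all sufficiently large $k$.

By Lemma~\ref{lem:growth}, eventually $\sigma_{k+1}\ge\sigma_k/(3\epsilon)$.
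Hence $\sigma_k\to\infty$ and $v_{k-1}/\sigma_k=O(\epsilon)$.
With the notation of Eq.~\eqref{eq:Z}, Eq.~\eqref{eq:conc} gives
\begin{equation}
\E_0|B_k-\E_0B_k|^3=O(\epsilon^3).
\label{eq:third}
\end{equation}
Moreover $q_k\to a$, by Eqs.~\eqref{eq:pq} and \eqref{eq:defect} and the boundedness of $b_k$.

We next compare $V_k$ with $(Z_k)_+$.
If $V_k\ge1$, they differ by at most $(V_k+\Lambda_k)/\sigma_k$.
If $V_k<1$, then $\Lambda_k=0$ for large $k$, and they differ by
\[
\min\left\{V_k,\frac{\log(1/V_k)}{\sigma_k}\right\}\le\sqrt{\frac{V_k\log(1/V_k)}{\sigma_k}}\le\sigma_k^{-1/2}.
\]
By Eq.~\eqref{eq:rare}, $\|V_k-(Z_k)_+\|\to0$. Therefore
\begin{equation}
\E_0\Phi(B_k)=\E_0[G_k(Z_k)_+]\to a,\qquad \E_0J(B_k)=\E_0(Z_k)_+^2\to a .
\label{eq:two}
\end{equation}

The first limit and Eq.~\eqref{eq:third} give $\Phi(\E_0B_k)=1/2+O(\epsilon^2)$.
Thus $\E_0B_k=O(\epsilon^2)$ and $\E_0|B_k|^3=O(\epsilon^3)$.
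The third derivatives of $J$ and $\Phi$ are bounded, and
\[
J(u)-2\Phi(u)=-\tfrac12+\tfrac12u^2+O(|u|^3).
\]
We average this expansion at $u=B_k$ and use Eq.~\eqref{eq:two} with $a=(1-\epsilon^2)/2$.
The result is $\E_0B_k^2=\epsilon^2+O(\epsilon^3)$.
Applied in round $k+1$, it gives
\begin{equation}
\frac{\sqrt{\mathrm{Var}_0U_k}}{\sigma_{k+1}}=\sqrt{\mathrm{Var}_0B_{k+1}}=\epsilon+O(\epsilon^2).
\label{eq:sd1}
\end{equation}

On the other hand, $(U_k-\log\tau_k)/\sigma_k=Z_k-V_k-\Lambda_k/\sigma_k$.
In $L^2$ this differs from $\min(Z_k,0)$ by $o(1)$, and hence from $\min(G_k,0)$ by $O(\epsilon)$.
Consequently
\begin{equation}
\frac{\sqrt{\mathrm{Var}_0U_k}}{\sigma_k}=\sqrt{\frac{\pi-1}{2\pi}}+O(\epsilon).
\label{eq:sd2}
\end{equation}
Dividing Eq.~\eqref{eq:sd2} by Eq.~\eqref{eq:sd1}, we obtain
\[
\frac{\sigma_{k+1}}{\sigma_k}=\frac1\epsilon\sqrt{\frac{\pi-1}{2\pi}}+O(1).
\]
The lower and upper limits of $s_k^{1/k}$ obey the same estimate, and Eq.~\eqref{eq:digits} yields Eq.~\eqref{eq:order}.

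\end{document}
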